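# Stationary points of sliced $\mathcal W_1$ tomography with neural quantum states: no moment bound on the network, and the critical moment of the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure state of $n$ optical modes is to be recovered by minimizing, over networks of Gaussian units, the $L^q$ norm over directions of the 1-Wasserstein distances between quadrature distributions. Kajisa (arXiv:2611.40603) proved that an infinite-width limit of stationary points equals the target if it is close enough to it. That theorem needs bounded exponential moments of the photon number, for the target and for all the stationary points, and a bounded total squared displacement of the centers. We reach the conclusion with no moment assumption on the stationary points. The target needs only a polynomial moment of order $p_*=\frac94+\frac{2n-1}{\min\{q,2\}}$, the total squared displacement at width $m$ may be $o(m)$, and stationarity in the amplitudes suffices. The result follows from an error estimate that holds at every width. For $p>p_*$ this estimate is uniform over targets with bounded $p$-th moment. For every $n$ and $q$ we show that this uniformity fails at $p=p_*$.

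## 1 Introduction

Homodyne detection of $n$ modes in a pure state $\phi\in L^2(\mathbb R^n)$ gives access to one probability distribution $\mathbb P^\theta_\phi$ on the line, the slice, for each direction $\theta\in S^{2n-1}$. The slices determine $\phi$ up to a global phase. Sliced $\mathcal W_1$ tomography looks for $\phi$ by minimizing
$$\mathcal L_q(\psi)=\big\|\theta\mapsto\mathcal W_1(\mathbb P^\theta_\psi,\mathbb P^\theta_\phi)\big\|_{L^q(\varsigma)}\qquad(1\le q\le\infty)$$
over the states $\psi$ produced by a neural network, where $\varsigma$ is the uniform probability measure. This problem is neither convex nor smooth. One therefore wants to know how large the infidelity $u(\psi)=1-|\langle\phi,\psi\rangle|^2$ can be at a stationary point.

Kajisa [K] studied this question for one hidden layer of Gaussian units. Theorem A of [K] gives a neighborhood of the target that contains no other infinite-width limit of stationary points. It assumes that all these stationary points obey one bound on an exponential moment of the photon number. This is an assumption on the outcome of training, and [K, §7] leaves open whether training respects it. We show that it is unnecessary, and we weaken the other assumptions as well.

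### 1.1 Main results

Put $p_*=\frac94+\frac{2n-1}{\min\{q,2\}}$. For a single mode, $p_*=11/4$ when $q\ge2$ and $p_*=13/4$ when $q=1$. A point of the network is called amplitude-stationary if it is stationary with respect to the output weights. Every stationary point has this property.

**Theorem A (informal).** *Suppose that the photon number of the target has a finite moment of order $p_*$. Then the target has a neighborhood, independent of the network, with two properties. First, at every width, an amplitude-stationary point in it has infidelity at most a constant times a power of the approximation error of the network. Second, for random initial centers, almost surely every sequence of such points converges to the target if the width tends to infinity and the mean squared displacement of the centers tends to zero. For $p>p_*$, the neighborhood and the constant depend only on $n$, $q$, $p$ and a bound on the $p$-th moment.*

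The hypotheses compare as follows.

| | Theorem A of [K] | Theorem A here |
|---|---|---|
| Network states | bounded exponential moment | no assumption |
| Target | finite exponential moment | finite moment of order $p_*$ |
| Sum of squared displacements at width $m$ | $O(1)$ | $o(m)$ |
| Stationarity | amplitudes and centers | amplitudes suffice |

**Sketch of the proof of Theorem A.** As in [K], we compare a lower bound on the loss with an upper bound obtained by moving the state toward the target. Both bounds must now be free of moments of $\psi$.

For the upper bound we use a sign. Wherever the tail of a slice of the error $\psi-\phi$ is much heavier than that of the target, moving toward the target reduces the discrepancy. So only the tails of the target enter the estimate.

For the lower bound we choose a radius $R$ in phase space. If a fixed fraction of the error lies beyond $R$, transporting it costs about $uR$. Otherwise a maximal inequality for pattern functions gives a loss of at least about $\sqrt u\,R^{1-p_*}$. Balancing the two gives $\mathcal L_q(\psi)\ge c\,u^{1-1/(2p_*)}$ for all $\psi$. At a stationary point, the upper bound is the approximation error plus a term of smaller order than this.

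**Theorem B (informal).** *For every $n$ and $q$, the first property in Theorem A is not uniform over targets with bounded moment of order $p_*$. There are such targets, represented exactly by a network, with spurious amplitude-stationary points of arbitrarily small infidelity.*

Thus the estimate at every width is uniform over targets with bounded $p$-th moment if and only if $p>p_*$.

**Sketch of the proof of Theorem B.** A wave packet at distance $R$, stretched radially to length $\sqrt R$, interferes with the vacuum as weakly as the maximal inequality allows. We add such packets, with amplitude of order $R^{-p_*}$, to the vacuum. Varying the state and the target together, we obtain an exact stationary point from Brouwer's theorem.

### 1.2 Estimates at finite width

Under the exponential moment assumptions, [K, Proposition 4.1] bounds the infidelity by the squared approximation error times a logarithm to the power $2+2n/\min\{q,2\}$. Proposition 4.1 below lowers this power to $p_*-1$. For one mode and $q\ge2$, it drops from $3$ to $7/4$. Proposition 4.2 shows that the exponents in our lower bounds on the loss are optimal.

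### 1.3 Related work

**Landscapes in tomography.** The closest work is [K]. We take from it the model, the comparison of two bounds on the loss, and the use of the Moyal identity. Its Theorem B, on limits at which $\mathcal L_\infty$ is differentiable, is a global statement that we do not address. For qubits, [K2] excludes spurious local minima of a max-sliced loss where the maximizing measurement is unique.

**Nonsmooth optimization and phase retrieval.** In finite-dimensional phase retrieval, sharpness and weak convexity exclude stationary points near the signal [DDP]. Here the loss does not grow linearly in the distance to the target (Proposition 4.2), so that argument is unavailable. Uniqueness from a continuum of Schrödinger intensities is studied in [PRT], and finitely many quadratures do not determine every pure state [FH].

**Sliced Wasserstein distances.** Critical points of the squared sliced $\mathcal W_2$ distance over probability measures are studied in [VKM], and smooth spurious ones are constructed in [CS]. In those works the variable is a measure, so the interference terms that govern our problem do not occur.

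**Pattern functions and maximal estimates.** Pattern functions were introduced in [DMP, LPD]. Norm bounds for them in the photon-number basis appear in [ABM]. Our maximal inequality is proved by linearizing the supremum and applying van der Corput's lemma, in the manner of Carleson's estimate for the Schrödinger equation [Ca]. Our packets are a phase-space version of the Knapp-type examples used in that problem [DK].

### 1.4 Organization

Section 2 fixes the setting. Sections 3 and 4 state the results, and Sections 5 and 6 prove them. Section 7 discusses their scope.

## 2 Setting

### 2.1 Slices

Let $\mathcal H=L^2(\mathbb R^n)$, with inner product conjugate linear in the first argument, and put $d=2n-1$. The Hermite functions $h_k$ ($k\in\mathbb N_0^n$) satisfy $\hat Nh_k=|k|h_k$, where $\hat N$ is the photon number, and $h_0$ is the vacuum. The energy, the polynomial moments and the exponential moments of $f$ are
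$$\mathsf E(f)=\langle f,(2\hat N+n)f\rangle,\qquad \mathsf N_p(f)=\langle f,(1+\hat N)^pf\rangle,\qquad \mathsf M_\beta(f)=\langle f,e^{\beta\hat N}f\rangle .$$
Let $\mathcal Q=\{f:\mathsf E(f)<\infty\}$, with norm $\mathsf E^{1/2}$. A *state* is an $f\in\mathcal Q$ with $\|f\|=1$.

For $\zeta=(\xi,\varpi)\in\mathbb R^{2n}$, let $X_\zeta$ be the self-adjoint operator $\sum_j(\xi_jx_j-i\varpi_j\partial_j)$. For $\theta\in S^d$ and $f\in\mathcal H$, the slice is the measure $\mathbb P^\theta_f(B)=\|\mathbf 1_B(X_\theta)f\|^2$. It is absolutely continuous, has mass $\|f\|^2$, and has second moment at most $\mathsf E(f)$ [K, Lemmas 2.2 and 5.2].

### 2.2 Loss

Let $B_s=(s,\infty)$ for $s\ge0$ and $B_s=(-\infty,s]$ for $s<0$. Define the tail functions
$$T_{f,g}(\theta,s)=\langle f,\mathbf 1_{B_s}(X_\theta)g\rangle,\qquad T_f=T_{f,f}.$$
For a function $F(\theta,s)$ write $|F|_\theta=\int|F(\theta,s)|\,ds$. Let $\|F\|_q$ be the $L^q(\varsigma)$ norm of $\theta\mapsto|F|_\theta$, read as a supremum for $q=\infty$. At each $(\theta,s)$, the map $f\mapsto T_f^{1/2}$ is a seminorm. Moreover
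$$|T_{f,g}|^2\le T_fT_g,\qquad T_f\le\|f\|^2,\qquad |T_f|_\theta=\int|s|\,d\mathbb P^\theta_f\le\|f\|\,\mathsf E(f)^{1/2}.\tag{2.1}$$

Fix a target state $\phi$. On the line, $\mathcal W_1$ is the $L^1$ distance between distribution functions. So for a state $\psi$,
$$\mathcal L_q(\psi)=\|\Delta\|_q,\qquad\Delta:=T_\psi-T_\phi .$$
The function $\theta\mapsto|\Delta|_\theta$ is continuous [K, Lemma 2.3], and $\mathcal L_q$ is nondecreasing in $q$.

When we compare $\psi$ with $\phi$, we choose the phase of $\phi$ so that $\langle\phi,\psi\rangle\ge0$, and we write $u=u(\psi)$. Then
$$u\le\|\psi-\phi\|^2\le2u.\tag{2.2}$$
The approximation error of a real subspace $Y\subset\mathcal Q$ is
$$\delta(Y)=\inf_{y\in Y}\|y-\phi\|\big(1+\mathsf E(y-\phi)^{1/2}\big).$$
For a complex subspace it does not depend on the phase of $\phi$.

### 2.3 Networks

Fix $\sigma>0$ and put $\varphi_y(x)=e^{-|x-y|^2/(2\sigma^2)}$. A point $\omega=(\mathbf a,\mathbf c)$ of the network of width $m$ consists of amplitudes $\mathbf a_j\in\mathbb C$ and centers $\mathbf c_j\in\mathbb R^n$ such that $\Psi_\omega=\sum_{j\le m}\mathbf a_j\varphi_{\mathbf c_j}\ne0$. Its state is $\psi_\omega=\Psi_\omega/\|\Psi_\omega\|$. We omit the constant prefactor used in [K], which plays no role.

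The map $\omega\mapsto\Psi_\omega$ is $C^1$ into $\mathcal Q$ [K, Lemma 2.6]. Its derivative $\mathscr J(\omega)$ maps the amplitude directions onto $\mathcal V(\mathbf c)=\operatorname{span}_{\mathbb C}\{\varphi_{\mathbf c_j}\}$.

### 2.4 Stationary points

The derivative of $f\mapsto T_f/\|f\|^2$ at a state $\psi$ in the direction $y\in\mathcal Q$ is
$$\dot\Delta_y=2\operatorname{Re}T_{\psi,y}-2\operatorname{Re}\langle\psi,y\rangle\,T_\psi .$$

**Definition 2.1 (Stationary points).** A point $\omega$ is *stationary* if the Clarke directional derivative of $\omega\mapsto\mathcal L_q(\psi_\omega)$ is nonnegative in every direction. It is *amplitude-stationary* if this holds in the directions that move only the amplitudes. A state $\psi$ is *stationary along* a real subspace $Y\subset\mathcal Q$ if
$$\|\Delta+\dot\Delta_y\|_q\ge\|\Delta\|_q\qquad\text{for all }y\in Y.\tag{2.3}$$

**Lemma 2.2.** *A point $\omega$ is stationary if and only if $\psi_\omega$ is stationary along $\operatorname{ran}\mathscr J(\omega)$. It is amplitude-stationary if and only if $\psi_\omega$ is stationary along $\mathcal V(\mathbf c)$.*

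*Proof.* By (2.1), the sesquilinear map $(f,g)\mapsto T_{f,g}$ on $\mathcal Q\times\mathcal Q$ is bounded for $\|\cdot\|_q$. So $\omega\mapsto\Delta$ is $C^1$. Its derivative in a direction $\omega'$ is $\dot\Delta_y$ with $y=\mathscr J(\omega)\omega'/\|\Psi_\omega\|$.

For a Lipschitz convex function composed with a $C^1$ map, the Clarke derivative is the one-sided derivative of the convex function along the linearization [Cl, Proposition 2.3.6 and Theorem 2.3.10]. Here it equals $\inf_{t>0}t^{-1}(\|\Delta+t\dot\Delta_y\|_q-\|\Delta\|_q)$. Both claims follow. ∎

## 3 Main results

**Constants.** Put
$$r=\min\{q,2\},\qquad\alpha=\frac54+\frac dr,\qquad p_*=\alpha+1,\qquad\gamma=1-\frac1{2p_*}.$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 3.1 (Lower bound on the loss).** *If $\mathsf N_{p_*}(\phi)\le\Lambda$, then every state $\psi$ satisfies $\mathcal L_q(\psi)\ge c\,u(\psi)^\gamma$, where $c=c(n,q,\Lambda)$.*

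**Lemma 3.2 (Upper bound on the loss at a stationary point).** *Let $\mathsf N_{p_*}(\phi)\le\Lambda$. Suppose that $\psi$ is stationary along $Y$, that $u\le1/8$, and that $\delta(Y)<1/8$. Then, with $C=C(n,q,\Lambda)$,*
$$\mathcal L_q(\psi)\le72\,\big\|\min\{u,T_\phi\}\big\|_q+C\,\delta(Y).$$

**Definition 3.3 (Filling sequences).** A sequence of tuples of centers $\mathbf c^{(i)}$ *fills a ball* if $\min_j|y-\mathbf c^{(i)}_j|\to0$ as $i\to\infty$, for every $y$ in some nonempty open ball.

The sequences considered in [K] fill a ball. For independent initial centers, so do almost surely all sequences whose mean squared displacement tends to zero (Lemma 5.2).

**Theorem A (Stationary points near the target).** *Let $1\le q\le\infty$ and $\mathsf N_{p_*}(\phi)<\infty$. There are $\bar u>0$ and $C$, depending only on $n$, $q$ and $\phi$, with the following properties.*

*First, let $\psi$ be stationary along a real subspace $Y\subset\mathcal Q$, with $u(\psi)\le\bar u$. Then*
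$$u(\psi)\le C\,\delta(Y)^{1/\gamma},\tag{3.1}$$
*and $\mathcal L_q(\psi)\le C\delta(Y)$ if $\delta(Y)<1/8$. This applies at every width, with $Y=\mathcal V(\mathbf c)$ at amplitude-stationary points and with $Y=\operatorname{ran}\mathscr J(\omega)$ at stationary points.*

*Second, let $\omega_i$ be amplitude-stationary points whose centers fill a ball. Along every subsequence on which $u(\psi_{\omega_i})\le\bar u$, the infidelity and the loss tend to zero. In particular, a limit point $\psi_*$ in $\mathcal H$ with $u(\psi_*)<\bar u$ equals $\phi$ up to a global phase.*

*If $\mathsf N_p(\phi)\le\Lambda$ for some $p>p_*$, then $\bar u$ and $C$ can be chosen to depend only on $n$, $q$, $p$ and $\Lambda$.*

**Theorem B (The order $p_*$ is critical).** *Let $n\ge1$, $1\le q\le\infty$ and $\sigma=1$. There is $\Lambda$ such that, for every $u_0>0$, there are a target $\phi$ and an amplitude-stationary point $\omega=(\mathbf a,\mathbf c)$ with*
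$$\mathsf N_{p_*}(\phi)\le\Lambda,\qquad\phi\in\mathcal V(\mathbf c),\qquad0<u(\psi_\omega)<u_0 .$$

In Theorem B we have $\delta(\mathcal V(\mathbf c))=0$. Hence the last sentence of Theorem A is false for every $p\le p_*$.

## 4 Quantitative form at finite width

Under the moment assumptions of [K], the estimate (3.1) can be strengthened. As in [K], let $\delta_\omega$ be the distance in $\mathcal H$ from $\langle\phi,\psi_\omega\rangle\phi$ to $\operatorname{ran}\mathscr J(\omega)$.

**Proposition 4.1 (Exponential moments).** *Let $\mathsf M_\beta(\phi)\le\Lambda$. Every state with $\mathsf M_\beta(\psi)\le\Lambda$ and $u>0$ satisfies*
$$\mathcal L_q(\psi)\ge c\sqrt u\,\big(\log(e/u)\big)^{-\alpha/2}.\tag{4.1}$$
*If moreover $\psi=\psi_\omega$ for a stationary point $\omega$ and $u\le\bar u$, then $\delta_\omega>0$ and*
$$\delta_\omega^2\le u\le C\,\delta_\omega^2\big(\log(e/\delta_\omega^2)\big)^{\alpha}.$$
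*The constants $c$, $C$ and $\bar u$ depend only on $n$, $q$, $\beta$ and $\Lambda$.*

**Proposition 4.2 (Optimality of the lower bounds).** *Let $\phi=h_0$ and $\beta>0$. For every small $u>0$ there are states $\psi,\psi'$ of infidelity $u$ with $\mathsf M_\beta(\psi')\le2$ and*
$$\mathcal L_q(\psi)\le Cu^\gamma,\qquad\mathcal L_q(\psi')\le C\sqrt u\,\big(\log(e/u)\big)^{-\alpha/2},$$
*where $C=C(n,q,\beta)$.*

## 5 Proofs

### 5.1 Husimi measures and moments

We recall some standard facts; see [Fo, Chapters 1 and 2]. Put
$$V(\zeta)=e^{iX_\zeta},\qquad J(\xi,\varpi)=(-\varpi,\xi),\qquad\chi_\zeta=V(-\zeta)h_0,\qquad\mathsf Bf(\zeta)=\langle\chi_\zeta,f\rangle .$$
The coherent states $\chi_\zeta$ satisfy
$$\langle\chi_\zeta,\chi_{\zeta'}\rangle=e^{i\langle J\zeta,\zeta'\rangle/2-|\zeta-\zeta'|^2/4},\qquad \mathsf Bh_k(\zeta)=\frac{(\varpi+i\xi)^k}{\sqrt{2^{|k|}k!}}\,e^{-|\zeta|^2/4}.\tag{5.1}$$
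The Moyal identity (also proved in [K, Appendix A]) reads
$$\int\langle g_1,V(\zeta)f_1\rangle\,\overline{\langle g_2,V(\zeta)f_2\rangle}\,d\zeta=(2\pi)^n\langle g_1,g_2\rangle\langle f_2,f_1\rangle.\tag{5.2}$$

The Husimi measure $Q_f(dz)=(2\pi)^{-n}|\mathsf Bf(Jz)|^2dz$ on $\mathbb R^{2n}$ has mass $\|f\|^2$. For each Borel set $U$, the map $f\mapsto Q_f(U)^{1/2}$ is a seminorm. We use two images of this measure.

- **(H1)** Under $z\mapsto\langle\theta,z\rangle$, the image of $Q_f$ is $\mathbb P^\theta_f$ convolved with the centered normal law of variance $1/2$. This is the projected form of the fact that $Q_f$ is the Wigner function of $f$ convolved with that of the vacuum.
- **(H2)** Under $z\mapsto|z|^2/2$, the image of $Q_f$ is the mixture of the Gamma laws of shape $|k|+n$ and scale $1$, with weights $|\langle h_k,f\rangle|^2$. This follows from (5.1) in polar coordinates.

**Lemma 5.1.** *Let $f\in\mathcal H$, $R\ge1$ and $\lambda=(1+R^{-2})^{-1}$. There is $c_0=c_0(n)>0$ such that the following hold.*

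1. *$\int|z|^2dQ_f\le2\mathsf E(f)$ and $\int|z|^{2p}dQ_f\le C(n,p)\,\mathsf N_p(f)$.*
2. *$Q_f(|z|\le R)\le2\langle\lambda^{\hat N}f,f\rangle$.*
3. *$\mathbb P^\theta_f(|s|>t)\le2Q_f(|z|>t)$ for all $t\ge0$.*
4. *$\int\mathbb P^\theta_f(|s|>c_0R)\,d\varsigma\ge\frac12Q_f(|z|>R)-e^{-c_0^2R^2}\|f\|^2$.*
5. *The density of $\mathbb P^\theta_f$ is at most $\|f\|\,\mathsf E(f)^{1/2}$.*

*Proof.* Item 1 follows from (H2). So does item 2, since $\int e^{-|z|^2/(2R^2)}dQ_f=\lambda^n\langle\lambda^{\hat N}f,f\rangle$.

In (H1), the normal variable has the same sign as the measured value with probability $1/2$. This gives item 3. Its modulus exceeds $t$ with probability at most $e^{-t^2}$. This gives item 4 once $c_0$ is chosen with $\varsigma(|\theta_1|>2c_0)\ge1/2$.

By [K, Lemma 5.2], the slice is the first marginal of $|\tilde f|^2$, where $\tilde f$ arises from $f$ by a rotation and fractional Fourier transforms. These preserve the norm and the energy. The marginal density is at most $\|\tilde f\|\,\|\partial_1\tilde f\|$, which gives item 5. ∎

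### 5.2 Networks

**Lemma 5.2 (Approximation).** *First, if $\mathbf c^{(i)}$ fills a ball, then $\delta(\mathcal V(\mathbf c^{(i)}))\to0$.*

*Second, let $\mathbf c_1,\mathbf c_2,\dots$ be initial centers. Let $\mathbf c^{(i)}$ have width $m_i\to\infty$, and put $D_i=\sum_{j\le m_i}|\mathbf c_j^{(i)}-\mathbf c_j|^2$. If the initial centers are dense and $D_i=O(1)$, then $\mathbf c^{(i)}$ fills a ball. If they are independent samples from a law whose support contains a ball, then almost surely every sequence with $D_i=o(m_i)$ fills a ball.*

*Proof.* Consider the $f\in\mathcal Q$ whose $\mathcal Q$-distance to $\mathcal V(\mathbf c^{(i)})$ tends to zero. They form a closed subspace. The map $y\mapsto\varphi_y$ is smooth into the Schwartz space. So this subspace contains $\varphi_y$ for $y$ in the filled ball, and hence all derivatives in $y$ at its center $y_0$.

These derivatives span the polynomial multiples of $\varphi_{y_0}$. That space is a translated and dilated copy of the span of the Hermite functions, so it is dense in $\mathcal Q$. This proves the first assertion.

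For the second, suppose that a ball of radius $t$ contains $N_i$ of the first $m_i$ initial centers. If the concentric ball of radius $2t$ contains no $\mathbf c_j^{(i)}$, then $D_i\ge N_it^2$. In the first case $N_i\to\infty$ for every ball. In the second case, the strong law of large numbers shows that almost surely $N_i/m_i$ has a positive limit for every ball with rational center and radius inside the support. In both cases $D_i<N_it^2$ for large $i$. ∎

### 5.3 Pattern functions and the lower bound

We use Schur's test in the form
$$\int|\langle Z_x,f\rangle|^2dx\le\|f\|^2\sup_x\int|\langle Z_x,Z_y\rangle|\,dy,\tag{5.3}$$
for a measurable family of vectors $Z_x$. We also use van der Corput's lemma [St, Chapter VIII, §1.2]: if $\Phi$ is real and $|\Phi''|\ge\tau$ on an interval, then $|\int e^{i\Phi}a|\le C\tau^{-1/2}(\sup|a|+\int|a'|)$ there.

**Lemma 5.3 (Maximal inequality).** *Let $f\in\mathcal H$, $R\ge1$, $\lambda=(1+R^{-2})^{-1}$ and $w=\lambda^{\hat N}f$. Put*
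$$\mu_\theta(s)=\frac{|S^d|}{(2\pi)^n}\int_0^\infty t^de^{its}\,\overline{\mathsf Bw(t\theta)}\,dt .$$
*Then for every $g\in\mathcal H$,*
$$\iint\mu_\theta\,d\mathbb P^\theta_g\,d\varsigma=\langle g,h_0\rangle\langle w,g\rangle.\tag{5.4}$$
*With $C=C(n)$, we have for every $\theta$*
$$\|\mu_\theta\|_{L^2}\le CR^d\|f\|,\qquad\|\mu_\theta\|_{L^\infty}\le CR^{d+1/2}\|f\|,\tag{5.5}$$
*and moreover*
$$\int\|\mu_\theta'\|_{L^\infty}^2\,d\varsigma\le CR^{d+5/2}\|f\|^2.\tag{5.6}$$

*Proof.* By (5.1), $\mathsf Bw(\zeta)=\mathsf Bf(\lambda\zeta)\,e^{-(1-\lambda^2)|\zeta|^2/4}$. Here $\lambda\ge1/2$ and $1-\lambda^2\ge1/(2R^2)$. All the integrals therefore converge absolutely, and (5.4) is (5.2) in polar coordinates.

By (5.1) and (5.3), $\int|\mathsf Bf(t\theta)|^2dt\le C\|f\|^2$. Plancherel's theorem and the Cauchy–Schwarz inequality now give (5.5).

For (5.6), put $m(t)=t^{d+1}e^{-bt^2}$ with $b=(\lambda^{-2}-1)/4\ge1/(2R^2)$. Substitute $t/\lambda$ for $t$, and choose measurably a point at which $|\mu_\theta'|$ is at least half its supremum. This gives a measurable function $s(\theta)$ with
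$$\|\mu_\theta'\|_{L^\infty}\le C|\langle f,Z_\theta\rangle|,\qquad Z_\theta=\int_0^\infty m(t)\,e^{its(\theta)}\chi_{t\theta}\,dt .$$
Write $D=|\theta-\theta'|$ and $\tau=\langle J\theta,\theta'\rangle$. Since $|t\theta-t'\theta'|^2=(t-t')^2+tt'D^2$,
$$\langle Z_\theta,Z_{\theta'}\rangle=\iint e^{-(t-t')^2/4}\;e^{i(t's(\theta')-ts(\theta)+tt'\tau/2)}\;m(t)m(t')e^{-tt'D^2/4}\,dt\,dt' .$$

Fix $t'-t$ and integrate in $t$. The phase has second derivative $\tau$. The amplitude $m(t)m(t')e^{-tt'D^2/4}$ is log-concave in $t$, so its variation is at most twice its maximum. It is bounded by
$$(tt')^{d+1}e^{-(R^{-2}+D^2/4)tt'}\le C(R^{-2}+D^2)^{-d-1}.$$
Van der Corput's lemma, followed by integration in $t'-t$, gives
$$|\langle Z_\theta,Z_{\theta'}\rangle|\le C|\tau|^{-1/2}(R^{-2}+D^2)^{-d-1}.$$

Since $J\theta\perp\theta$, the number $\tau$ is a tangential coordinate of $\theta'$ at $\theta$. Hence $\int_{D\le\rho}|\tau|^{-1/2}d\varsigma(\theta')\le C\rho^{d-1/2}$ for all $\rho>0$. Summing over the dyadic shells $D\sim2^j/R$ gives
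$$\int|\langle Z_\theta,Z_{\theta'}\rangle|\,d\varsigma(\theta')\le C\sum_{j\ge0}(2^j/R)^{-d-5/2}\le CR^{d+5/2}.$$
Now (5.3) gives (5.6). ∎

**Lemma 5.4 (Localized errors).** *Let $\mathsf E(\phi)\le E$. There are $\kappa,c>0$ and $R_1\ge1$, depending only on $n$, $q$ and $E$, such that the following holds. If $\psi$ is a state, $g=\psi-\phi$, $R\ge R_1$ and*
$$Q_g(|z|>R)\le\kappa\|g\|^2,\tag{5.7}$$
*then $\mathcal L_q(\psi)\ge c\,R^{-\alpha}\sqrt u\,(1+Ru)^{-1/4}$.*

*Proof.* Assume $u>0$. By Lemma 5.1(1), the ball $|z|\le2\sqrt E$ has $Q_\phi$-mass at least $1/2$. It therefore contains a point $z_0$ with $|\mathsf B\phi(Jz_0)|^2\ge\kappa_0$, where $\kappa_0=\kappa_0(n,E)\in(0,1]$. Take $\kappa=\kappa_0/16$ and $R_1^2=32E/\kappa_0$. Then $|z_0|\le R$.

Apply $V(Jz_0)$ to both states. This translates their slices and Husimi measures, and it preserves the loss. We may thus assume that
$$|\langle h_0,\phi\rangle|^2\ge\kappa_0,\qquad Q_g(|z|>2R)\le\kappa\|g\|^2,\qquad Q_\phi(|z|>2R)\le2E/R^2\le\kappa,$$
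and that the slices of $\phi$ have densities at most $\sqrt E$.

Put
$$f=\langle\psi,h_0\rangle\psi-\langle\phi,h_0\rangle\phi=\langle\psi,h_0\rangle g+\langle g,h_0\rangle\phi .$$
The difference of the projections onto $\psi$ and $\phi$ has eigenvalues $\pm\sqrt u$ on their span. So the first expression gives $\kappa_0u\le\|f\|^2\le u$. The second expression and (2.2) give $Q_f(|z|>2R)\le4\kappa\|g\|^2\le\kappa_0u/2$.

Apply Lemma 5.3 to $f$ with radius $2R$, and put $\ell_\theta=\int\mu_\theta\,d(\mathbb P^\theta_\psi-\mathbb P^\theta_\phi)$. By (5.4) and Lemma 5.1(2),
$$\int\ell_\theta\,d\varsigma=\langle w,f\rangle\ge\kappa_0u/4 .$$

We bound $\ell_\theta$ in two ways. Integration by parts gives $|\ell_\theta|\le\|\mu_\theta'\|_{L^\infty}|\Delta|_\theta$. Expanding $\psi=\phi+g$ and using (5.5) gives
$$|\ell_\theta|\le2E^{1/4}\|g\|\,\|\mu_\theta\|_{L^2}+\|g\|^2\|\mu_\theta\|_{L^\infty}\le CuR^d(1+Ru)^{1/2}.$$
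Define $\vartheta\in[2/3,1]$ by $1/\vartheta=1/2+1/r$. Use the first bound to the power $\vartheta$ and the second to the power $1-\vartheta$. Hölder's inequality and (5.6) give
$$u\le C\big(R^{d/2+5/4}\sqrt u\,\mathcal L_r(\psi)\big)^{\vartheta}\big(uR^d(1+Ru)^{1/2}\big)^{1-\vartheta}.$$
Since $(1-\vartheta)/\vartheta=1/r-1/2\le1/2$ and $\mathcal L_q\ge\mathcal L_r$, the claim follows. ∎

*Proof of Lemma 3.1.* Let $u>0$ and $g=\psi-\phi$. The energy of $\phi$ is bounded in terms of $n$ and $\Lambda$, which fixes $\kappa$ and $R_1$. Put $R=Ku^{-1/(2p_*)}$, with $K\ge R_1$ chosen below.

Suppose first that (5.7) holds. Since $Ru\le K$ and $\frac12+\frac{\alpha}{2p_*}=\gamma$, Lemma 5.4 gives $\mathcal L_q(\psi)\ge c(K)u^\gamma$.

Suppose now that (5.7) fails. From $T_g\le2T_\psi+2T_\phi$ we get $\Delta\ge\frac12T_g-2T_\phi$. Integrate this over $c_0R/2\le|s|\le c_0R$ and over $\theta$. By Lemma 5.1(3) and (4),
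$$\mathcal L_1(\psi)\ge\frac{c_0R}2\Big[\frac12\Big(\frac\kappa2-e^{-c_0^2R^2}\Big)\|g\|^2-4Q_\phi(|z|>c_0R/2)\Big].$$
By Lemma 5.1(1), the last term is at most $C\Lambda K^{-2p_*}u$. For $K$ large in terms of $n$, $q$ and $\Lambda$, we obtain $\mathcal L_q(\psi)\ge cRu\ge cu^\gamma$. ∎

### 5.4 Upper bound on the loss at a stationary point

*Proof of Lemma 3.2.* Put $g=\psi-\phi$, so that $\|g\|^2\le2u\le1/4$. We have $2\operatorname{Re}T_{\psi,\phi}=T_\psi+T_\phi-T_g$ and $2\langle\psi,\phi\rangle=2-\|g\|^2$. Hence
$$2\Delta+\dot\Delta_\phi=(\Delta-T_g)+\|g\|^2(\Delta+T_\phi).\tag{5.8}$$

The first term satisfies $|\Delta-T_g|=|2\operatorname{Re}T_{\phi,g}|\le2\sqrt{T_\phi T_g}$. Where $T_g>16T_\phi$, this is less than $T_g/2$, so $\Delta>T_g/2>|\Delta-T_g|$. Elsewhere $T_g\le\min\{2u,16T_\phi\}$. In both cases
$$|\Delta-T_g|\le|\Delta|+16\min\{u,T_\phi\}.$$
Also $\|g\|^2T_\phi\le2\min\{u,T_\phi\}$. Thus (5.8) gives
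$$\|2\Delta+\dot\Delta_\phi\|_q\le\tfrac54\mathcal L_q(\psi)+18\|\min\{u,T_\phi\}\|_q .$$

Let $\phi+w\in Y$. Applying (2.3) to $y=(\phi+w)/2$ gives $2\mathcal L_q(\psi)\le\|2\Delta+\dot\Delta_\phi\|_q+\|\dot\Delta_w\|_q$. Therefore
$$\tfrac34\mathcal L_q(\psi)\le18\|\min\{u,T_\phi\}\|_q+\|\dot\Delta_w\|_q.\tag{5.9}$$

Since $\delta(Y)<1/8$, we may restrict to $\|w\|\le1/8$. By (2.1) and $T_\psi\le T_\phi+|\Delta|$,
$$|\dot\Delta_w|\le2\|w\|T_\phi^{1/2}+2\sqrt{|\Delta|T_w}+2\|w\|(T_\phi+|\Delta|)\le4\|w\|T_\phi^{1/2}+\tfrac12|\Delta|+4T_w .$$
Lemma 5.1(1) and (3) give $T_\phi\le\min\{1,C\Lambda|s|^{-2p_*}\}$, so $\|T_\phi^{1/2}\|_q\le C$. Together with (2.1), this shows that
$$\|\dot\Delta_w\|_q\le\tfrac12\mathcal L_q(\psi)+C\|w\|\big(1+\mathsf E(w)^{1/2}\big).$$
Insert this in (5.9) and take the infimum over $w$. ∎

### 5.5 Wave packets

**Lemma 5.5 (Weak interference with the vacuum).** *Let $\nu\in S^d$ and $0<\eta\le1/5$. For all large $R$ there is a unit vector $G$ in the span of $\{h_k:0<|k|\le R^2\}$ such that*
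$$\|T_{h_0,G}\|_q\le C(n,q,\eta)\,R^{-\alpha},\qquad Q_G(|z-R\nu|>\eta R)\to0\quad(R\to\infty).$$

*Proof.* For $v\in S^d$ put $P_v=R^{-1/4}\int_{\mathbb R}e^{-(t-R)^2/(4R)}\chi_{tv}\,dt$. By (5.1), $c\le\|P_v\|\le C$, and for $\zeta'\perp v$,
$$|\mathsf BP_v(tv+\zeta')|\le CR^{-1/4}\exp\Big(-\frac{(t-R)^2}{4(R+1)}-\frac{|\zeta'|^2}4\Big).\tag{5.10}$$

Fix $\theta$ and put $D=\min_\pm|\theta\pm v|$. Let $\varrho$ be the density of the complex measure $B\mapsto\langle h_0,\mathbf 1_B(X_\theta)P_v\rangle$. Its Fourier transform is $H(t)=\int e^{its}\varrho(s)\,ds=\mathsf BP_v(t\theta)$. Since $1-\langle\theta,v\rangle^2\ge D^2/2$, (5.10) gives
$$|H(t)|\le Ce^{-R/32}\quad(|t|\le R/2),\qquad|H(t)|\le CR^{-1/4}e^{-R^2D^2/32}\quad(|t|\ge R/2).\tag{5.11}$$

Evaluating the Gaussian integral shows that $H(t)$ is a constant times $e^{-a_2t^2+a_1t}$, where
$$4a_2=1-\frac R{R+1}\big(\langle\theta,v\rangle+i\langle J\theta,v\rangle\big)^2 .$$
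Thus $\operatorname{Re}4a_2\ge1/(R+1)$ and $|\operatorname{Im}4a_2|\le2D$. For such a Gaussian, $\|\varrho\|_{L^1}=(|a_2|/\operatorname{Re}a_2)^{1/2}\sup|H|$. Hence
$$\|\varrho\|_{L^1}\le(1+4RD)^{1/2}\sup|H|\le CR^{-1/4}e^{-R^2D^2/64}+Ce^{-cR}.$$

Now $|T_{h_0,P_v}|_\theta$ is the supremum of $|\int\mu\varrho|$ over complex 1-Lipschitz functions $\mu$ with $\mu(0)=0$. Take an even Schwartz function $K$ of integral $1$ whose Fourier transform is supported in $[-1/2,1/2]$, and put $K_R(s)=RK(Rs)$. Since $|\mu-K_R*\mu|\le C/R$,
$$\Big|\int\mu\varrho\Big|\le\frac CR\|\varrho\|_{L^1}+\int|s|\,|K_R*\varrho|\,ds .$$
By (5.11), $|K_R*\varrho|\le CRe^{-R/32}$. By the Cauchy–Schwarz inequality,
$$\int s^2|K_R*\varrho|\le C\int(1+s^2)|\varrho|\le C\|(1+X_\theta^2)h_0\|\,\|P_v\|\le C .$$
Splitting at $|s|=e^{R/100}$ gives $\int|s|\,|K_R*\varrho|\le Ce^{-cR}$. We conclude that
$$|T_{h_0,P_v}|_\theta\le CR^{-5/4}e^{-R^2D^2/64}+Ce^{-cR}.\tag{5.12}$$

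If $q\le2$, put $P=P_{J\nu}$. Integrating (5.12) gives $\|T_{h_0,P}\|_q\le CR^{-5/4-d/q}$.

If $q>2$, let $\Theta$ be a maximal $1/R$-separated subset of the cap $|v-J\nu|\le\eta/2$. It has between $cR^d$ and $CR^d$ elements. Put $P=|\Theta|^{-1/2}\sum_{v\in\Theta}\pm P_v$. Averaging $\|P\|^2$ over the signs shows that some choice has $\|P\|\ge c$. The sum over $v\in\Theta$ of $e^{-R^2D^2/64}$ is bounded uniformly in $\theta$, so $\|T_{h_0,P}\|_\infty\le CR^{-5/4-d/2}$.

In both cases $\|T_{h_0,P}\|_q\le CR^{-\alpha}$. By (5.10), the quantities $|\langle h_0,P\rangle|$ and $Q_P(|z-R\nu|>\eta R)$ are at most $Ce^{-cR}$. By (H2) and Chebyshev's inequality, the component of $P$ with $|k|>R^2$ has squared norm at most $2Q_P(|z|>1.2R)\le Ce^{-cR}$.

Remove this component and the vacuum component, and normalize. The resulting vector $G$ has the required properties, because $T_{h_0}\le e^{-s^2}$ and hence $\|T_{h_0,f}\|_q\le C\|f\|$ for all $f$. ∎

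### 5.6 Proofs of the main theorems

*Proof of Theorem A.* Put $\varepsilon(t)=\int_{|z|>t}|z|^{2p_*}dQ_\phi$. By Lemma 5.1(1), $\varepsilon(t)\to0$ as $t\to\infty$. If $\mathsf N_p(\phi)\le\Lambda$ with $p>p_*$, then $\varepsilon(t)\le C\Lambda t^{-2(p-p_*)}$. The constants below depend on $\phi$ only through upper bounds on $\varepsilon$ and $\mathsf N_{p_*}(\phi)$, which gives the last sentence of the theorem.

We may assume $u>0$. By Lemma 5.1(3), $T_\phi\le2\varepsilon(t)|s|^{-2p_*}$ for $|s|\ge t$. Taking $t=\eta u^{-1/(2p_*)}$, we get
$$\|\min\{u,T_\phi\}\|_q\le2ut+\varepsilon(t)t^{1-2p_*}=u^\gamma\big(2\eta+\eta^{1-2p_*}\varepsilon(t)\big).$$
Choose first $\eta$ and then $\bar u\le1/8$ so small that the bracket is at most $c/144$ for $u\le\bar u$, where $c$ is the constant of Lemma 3.1. Then
$$72\|\min\{u,T_\phi\}\|_q\le\tfrac12\mathcal L_q(\psi).\tag{5.13}$$

If $\delta(Y)<1/8$, Lemma 3.2 now gives $\mathcal L_q(\psi)\le C\delta(Y)$, and Lemma 3.1 gives (3.1). If $\delta(Y)\ge1/8$, then (3.1) holds after enlarging $C$. Lemma 2.2 transfers these bounds to networks. The second assertion follows from the first and Lemma 5.2. ∎

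*Proof of Theorem B.* Put $b=\int|\theta_1|\,d\varsigma$ and $\eta=b/100$. Let $\nu_1,\dots,\nu_M$ be a maximal $3\eta$-separated subset of $S^d$. Partition $S^d$ into Borel sets $S_j$ whose points lie within $3\eta$ of $\nu_j$. Fix $\epsilon>0$ with
$$32\epsilon^2\le\eta/M,\qquad100\sqrt n\,\epsilon^2\le b .$$
Put $a=AR^{-p_*}$, where $A\ge1$ will be fixed in Step 4. The constants $c$ and $C$ depend only on $n$ and $q$, and not on $A$. We take $R$ large depending on $A$. The symbols $o(\cdot)$ refer to $R\to\infty$ and are uniform in $\theta$ and in the vector $f$ below.

*Step 1: the network.* Put $N=\lfloor R^2\rfloor$, and take as centers the grid $\tau\{0,\dots,N\}^n$. The space $\mathcal V=\mathcal V(\mathbf c)$ contains $h_0$. It has a basis of divided differences which, as $\tau\to0$, converges in the Schwartz space to a basis of $\operatorname{span}\{h_k:\max_jk_j\le N\}$. So for $\tau$ small depending on $R$,
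$$\mathsf E(f)\le4nR^2\|f\|^2,\qquad\mathsf N_{p_*}(f)\le(2nR^2)^{p_*}\|f\|^2\qquad(f\in\mathcal V).\tag{5.14}$$
In particular, $|T_f|_\theta\le2\sqrt n\,R\|f\|^2$ on $\mathcal V$.

For small $\tau$, the space $\mathcal V_0=\mathcal V\cap h_0^\perp$ also contains unit vectors $G_j$ within $e^{-R}$ of the vectors that Lemma 5.5 provides for the $\nu_j$. Then $\|T_{h_0,G_j}\|_q\le CR^{-\alpha}$, and $Q_{G_j}$ has mass $o(1)$ outside the ball $U_j=\{|z-R\nu_j|\le\eta R\}$. These balls are disjoint.

*Step 2: a family of states and targets.* Let $\mathcal B=\{f\in\mathcal V_0:\|f\|\le\epsilon a\}$. For $f\in\mathcal B$ put
$$m_j=\int_{z/|z|\in S_j}|z|\,dQ_f,\qquad m=\sum_jm_j,\qquad\pi_j=\frac\eta M+\frac{\|f\|}{\epsilon a}\,\frac{m_j}m,$$
with $\pi_j=\eta/M$ at $f=0$. Define
$$G=\sum_j\sqrt{\pi_j}\,G_j,\qquad F=2f+aG,\qquad\psi=\frac{h_0-f}{\|h_0-f\|},\qquad\phi=\frac{h_0-F}{\|h_0-F\|}.$$
These vectors lie in $\mathcal V$ and depend continuously on $f$. We have $Q_G(U_j)=\pi_j+o(1)$, and $Q_G$ has mass $o(1)$ outside $\bigcup_jU_j$. By (5.14), Lemma 5.1(1) and the Cauchy–Schwarz inequality, the integral of $|z|\,dQ_G$ over that complement is $o(R)$.

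Since $\|G\|^2\ge\eta-o(1)>\epsilon^2$, we have $F\ne f$. Together with (5.14), this gives
$$0<u(\psi)\le Ca^2,\qquad\mathsf N_{p_*}(\phi)\le1+CA^2\qquad(f\in\mathcal B).\tag{5.15}$$
It remains to find $f\in\mathcal B$ for which $\psi$ is stationary along $\mathcal V$. Steps 3 and 4 prove the boundary condition
$$\|\Delta+t\dot\Delta_f\|_q\ge\|\Delta\|_q\qquad(\|f\|=\epsilon a,\ t>0).\tag{5.16}$$

*Step 3: estimates on the boundary.* Let $\|f\|=\epsilon a$. By (H1) and Jensen's inequality, every $g\in\mathcal Q$ satisfies
$$|T_g|_\theta\le\int|\langle\theta,z\rangle|\,dQ_g\le|T_g|_\theta+\|g\|^2 .$$
Also $\sum_jm_j|\langle\theta,\nu_j\rangle|\le\int|\langle\theta,z\rangle|\,dQ_f+3\eta m$. Hence, for large $R$,
$$|T_G|_\theta\le R\Big(\frac{|T_f|_\theta+\|f\|^2}m+6\eta\Big),\qquad\int|T_G|_\theta\,d\varsigma\ge0.9\,bR.\tag{5.17}$$
Each of the half-spaces $\pm\langle\theta,z\rangle\ge0.96R$ contains some $U_j$, and all the $U_j$ lie in $|z|\le1.1R$. So (H1) also gives
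$$T_G\ge\frac{\eta}{2M}\ge16\epsilon^2\quad(|s|\le0.9R),\qquad\int_{|s|>1.1R}T_G\,ds\le\int(|z|-1.1R)_+\,dQ_G=o(R).\tag{5.18}$$

Write $I_g=2\operatorname{Re}T_{h_0,g}$. Up to errors that are $O(a^2)$ in the norm $\|\cdot\|_\infty$,
$$\Delta=I_f+aI_G+T_f-T_F,\qquad\dot\Delta_f=I_f-2T_f,\qquad T_\psi-T_{h_0}=T_f-I_f.\tag{5.19}$$
By Step 1, $a\|I_G\|_q\le CaR^{-\alpha}=Ca^2R/A$. The integrals of $T_f$ and $T_F$ over $|s|\le\sqrt R$ are $o(a^2R)$. Since $T_{h_0}\le e^{-s^2}$, so are the integrals of $|I_f|$ and $a|I_G|$ over $|s|>\sqrt R$.

It follows that $|\Delta|_\theta\ge|T_F|_\theta-|T_f|_\theta-o(a^2R)$. Using $T_F\ge\frac12a^2T_G-4T_f$, (5.17) and the choice of $\epsilon$, we get
$$\mathcal L_q(\psi)\ge\mathcal L_1(\psi)\ge\tfrac b4\,a^2R.\tag{5.20}$$

Let $\Sigma=1$ where $\Delta\ge0$ and $\Sigma=-1$ elsewhere. On $|s|\le\sqrt R$ we use the inequality $\Sigma I_f\ge|I_f|-2|\Delta-I_f|$. It gives
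$$\int\Sigma I_f\,ds\ge|I_f|_\theta-2a|I_G|_\theta-o(a^2R).$$

Next we bound the integral of $T_f$ over $\{\Delta\ge0\}$. On this set $T_{h_0-F}^{1/2}\le\frac32T_{h_0-f}^{1/2}$, so $T_F^{1/2}\le\frac32T_f^{1/2}+\frac52T_{h_0}^{1/2}$. Since $F=2f+aG$, this implies
$$aT_G^{1/2}\le\tfrac72T_f^{1/2}+\tfrac52T_{h_0}^{1/2},\qquad\tfrac12T_f^{1/2}\le aT_G^{1/2}+\tfrac52T_{h_0}^{1/2}.$$
We consider four ranges of $s$.

- The range $|s|\le\sqrt R$ contributes $o(a^2R)$.
- The set does not meet $\sqrt R\le|s|\le0.9R$, by the first inequality, (5.18) and $T_f^{1/2}\le\epsilon a$.
- The range $0.9R\le|s|\le1.1R$ contributes at most $\frac2{11}|T_f|_\theta$, because $T_f$ is nonincreasing in $|s|$ on each half-line.
- The range $|s|>1.1R$ contributes $o(a^2R)$, by the second inequality and (5.18).

Thus $-\int\Sigma T_f\,ds\ge\frac7{11}|T_f|_\theta-o(a^2R)$. By (5.19),
$$\int\Sigma\dot\Delta_f\,ds\ge|I_f|_\theta+|T_f|_\theta-2a|I_G|_\theta-o(a^2R).\tag{5.21}$$

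*Step 4: aggregation over directions.* For $q<\infty$ put $d\rho=(|\Delta|_\theta/\|\Delta\|_q)^{q-1}d\varsigma$, with $\rho=\varsigma$ if $q=1$. For $q=\infty$ let $\rho$ be the point mass at a maximizer of $|\Delta|_\theta$. Then $\rho$ has mass at most $1$, and $\int|H|_\theta\,d\rho\le\|H\|_q$ for every $H$, with equality for $H=\Delta$. Put
$$S=\int\big(|I_f|_\theta+|T_f|_\theta\big)\,d\rho .$$
By (5.21), there is $C_1=C_1(n,q)$ such that
$$\|\Delta+t\dot\Delta_f\|_q\ge\iint\Sigma\,(\Delta+t\dot\Delta_f)\,ds\,d\rho\ge\|\Delta\|_q+t\big(S-C_1a^2R/A\big).$$

To prove (5.16), we assume $S<C_1a^2R/A$ and derive a contradiction. By (5.19) and $T_F\le8T_f+2a^2T_G$,
$$\mathcal L_q(\psi)=\int|\Delta|_\theta\,d\rho\le\frac{Ca^2R}A+2a^2\int|T_G|_\theta\,d\rho.\tag{5.22}$$
In particular $\mathcal L_q(\psi)\le Ca^2R$. Then (5.19) gives $\|I_f\|_q\le Ca^2R$, and hence
$$\|T_\psi-T_{h_0}\|_q\le Ca^2R=CA\,aR^{-\alpha}.$$

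Apply Lemma 5.4 to $\psi$, with the vacuum as target and with radius $R'=c_1A^{-1/\alpha}R$. If (5.7) held, we would have $\|T_\psi-T_{h_0}\|_q\ge c\,c_1^{-\alpha}A\,aR^{-\alpha}$. This is impossible for a small $c_1=c_1(n,q)$. So (5.7) fails for $g=\psi-h_0$.

Since $\|g+f\|=O(a^2)$, we get $Q_f(|z|>R')\ge\frac\kappa2\|f\|^2$. Therefore $m\ge cA^{-1/\alpha}a^2R$. Inserting this and the assumed bound on $S$ into (5.17) and (5.22) gives
$$\mathcal L_q(\psi)\le\big(12\eta+CA^{1/\alpha-1}+o(1)\big)a^2R .$$
Since $\alpha>1$ and $12\eta<b/4$, this contradicts (5.20) once $A=A(n,q)$ is large. We fix such an $A$, and (5.16) is proved.

*Step 5: a fixed point.* We use the projection argument familiar from variational inequalities [HS]. For $f\in\mathcal B$, let $y(f)$ minimize $\|\Delta+\dot\Delta_y\|_q+\|y\|^2$ over $y\in\mathcal V_0$. This function is continuous in $(f,y)$, strictly convex in $y$, and at least $\|y\|^2$. So $y(f)$ is unique and depends continuously on $f$.

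By Brouwer's theorem, some $f\in\mathcal B$ is the nearest point of $\mathcal B$ to $f+y(f)$. Then either $y(f)=0$, or $\|f\|=\epsilon a$ and $y(f)=tf$ with $t>0$. The second case is excluded by (5.16).

Hence $\|\Delta+t\dot\Delta_y\|_q+t^2\|y\|^2\ge\|\Delta\|_q$ for all $y\in\mathcal V_0$ and $t>0$. Letting $t\to0$ and using convexity gives (2.3) on $\mathcal V_0$. Finally, $\dot\Delta_y=0$ for $y\in\mathbb C\psi$, and $\mathcal V=\mathcal V_0+\mathbb C\psi$. So $\psi$ is stationary along $\mathcal V$.

By Lemma 2.2, the amplitudes that represent $\psi$ give an amplitude-stationary point. Since $a\to0$ as $R\to\infty$, (5.15) completes the proof. ∎

## 6 Proofs for the quantitative form at finite width

*Proof of Proposition 4.1.* Put $g=\psi-\phi$. By (H2),
$$\int e^{(1-e^{-\beta})|z|^2/2}\,dQ_g=e^{\beta n}\mathsf M_\beta(g)\le4e^{\beta n}\Lambda .$$
So (5.7) holds with $R=K\sqrt{\log(e/u)}$ for a large constant $K$. Since $Ru\le K$, Lemma 5.4 gives (4.1).

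Now let $\psi=\psi_\omega$ with $\omega$ stationary, and take $\bar u$ from the proof of Theorem A. The moment bound on $\psi$ gives $\|T_\psi^{1/2}\|_q\le C$. Hence $\|\dot\Delta_w\|_q\le4\|w\|\,\|T_\psi^{1/2}\|_q\le C\|w\|$ for every $w\in\mathcal Q$.

Choose $\phi+w\in\operatorname{ran}\mathscr J(\omega)$ with $\|w\|=\delta_\omega/\sqrt{1-u}$. Inequality (5.9) did not use any smallness of $w$, so together with (5.13) it gives $\mathcal L_q(\psi)\le C\delta_\omega$. By (4.1), $u\le C\delta_\omega^2(\log(e/u))^\alpha$.

Finally, $\delta_\omega^2\le u$ because $\mathbb C\psi\subset\operatorname{ran}\mathscr J(\omega)$. So we may replace $u$ by $\delta_\omega^2$ inside the logarithm. ∎

*Proof of Proposition 4.2.* Take $G$ from Lemma 5.5. The state $\sqrt{1-u}\,h_0+\sqrt u\,G$ has infidelity $u$, and
$$\Delta=2\sqrt{u(1-u)}\,\operatorname{Re}T_{h_0,G}+u\,(T_G-T_{h_0}).$$
Its loss is therefore at most $C(\sqrt u\,R^{-\alpha}+uR)$. The choice $R=u^{-1/(2p_*)}$ gives $\psi$. The choice $R^2=\beta^{-1}\log(1/u)$ gives $\psi'$, for which $\mathsf M_\beta(\psi')\le1+ue^{\beta R^2}=2$. ∎

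## 7 Discussion

**On the assumptions of the earlier theorem.** The hypotheses of Theorem A of [K] imply ours, so its conclusion on limits near the target is recovered, with a different radius. Our neighborhood is a full ball for the infidelity, with no moment condition attached. By Lemma 3.1 it contains the sublevel set $\{\mathcal L_q\le c\bar u^\gamma\}$. Thus a method that does not increase the loss stays in the neighborhood once it reaches this level. This addresses, for such methods, another point left open in [K, §7].

**Constants.** We have optimized exponents and have not computed numerical values of $\bar u$ and $C$. We do not claim that $\bar u$ exceeds the explicit radius in the numerical example of [K].

**Open points.** Theorem B proves that $p_*$ is critical for the first assertion of Theorem A. Its examples have finite width, and we have not shown that they are stationary in the centers. We do not know whether a lower moment suffices for the infinite-width assertion alone, or for points that are also stationary in the centers. Stationary points far from the target, finitely many samples, and convergence of training to a stationary point are not treated here.
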